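# Interactive proof systems for conditional dependence, and the role of degree in proving farness

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldreich, Herman and Rothblum (ECCC TR25-201) showed that a prover with $o(n)$ samples can convince a verifier with $o(\sqrt n)$ samples that two distributions over $[n]$ are far apart. We study how far this extends. The input is a distribution over $[n]\times[k]$, for constant $k$. The claim is that it is $\epsilon$-far from having all its $n$ conditional distributions in a fixed closed set $M$, in which strictly positive points are assumed to be dense. FARNESS corresponds to a single point $M$. Let $t$ and $m$ be the sample complexities of the verifier and the honest prover, and let $\epsilon$ be sufficiently small.

For being far from *conditional independence*, we show that in the range $t\le m\le n$ the optimal trade-off is $t^2m^5=\Theta(n^6/\epsilon^8)$.

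For general $M$ and constant $\epsilon$, let $d$ be the least degree of polynomial equations that define $M$.

- If $d$ is finite, then doubly-sublinear proofs exist, and the best verifier for $m\le n$ uses $\Theta(n^{1-1/d})$ samples. If, in addition, $d\le2$ or $k=2$ (and in some other cases), the optimal trade-off for $t\le m\le n$ is $t^dm^{3d-1}=\Theta(n^{4d-2})$.
- If no polynomial equations define $M$, then $m=o(n)$ forces $t\ge n^{1-o(1)}$. The same holds for tolerant FARNESS.

Hence, within this class, $m=o(n)$ and $t=o(\sqrt n)$ can hold together exactly when $M$ is defined by linear equations.

## Contents

1. Introduction
2. Preliminaries
3. A proof system for every model of finite degree
4. Lower bounds via a prover that fabricates its sample
5. A proof system with a linear-sample prover

## 1 Introduction

An interactive proof for a problem about distributions is *doubly-sublinear* if the verifier has too few samples to decide the problem and the honest prover has too few to learn the input. Herman and Rothblum [9] proved that, for several natural properties, a prover that helps the verifier at all needs a linear number of samples. Goldreich and Rothblum [7] constructed properties that do have doubly-sublinear proofs.

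Natural examples were then found by Goldreich, Herman and Rothblum [6], who considered complements of testing problems. Their main example is $\epsilon$-FARNESS, in which pairs of $\epsilon$-far distributions over $[n]$ must be accepted and pairs of equal distributions must be rejected. For constant $\epsilon$, their verifier takes $t$ samples and their prover takes $\widetilde O(n/\sqrt t)$ samples.

This raises the question of which feature of FARNESS is responsible for the saving. Being a claim of farness turns out not to suffice. What matters is that the NO-instances satisfy an *equation* at each domain element, and that this equation is *linear*. We show that equations of higher degree give different trade-offs, and that inequalities allow no polynomial saving for both parties at once.

### 1.1 The problems we study

Fix $k\ge2$, and let $\Delta\subset\mathbb R^k$ be the set of distributions over $[k]$. We view a distribution $X$ over $[n]\times[k]$ as having $n$ *rows*. Row $z$ has a weight $w_z$ and a conditional distribution $p_z\in\Delta$. Rows of weight zero are ignored.

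A *model* is a nonempty closed set $M\subsetneq\Delta$ in which the *positive* points (those with no zero coordinate) are dense. Its *degree* is the least $d$ such that $M$ is the set of common zeros, in $\Delta$, of some polynomials of degree at most $d$. The degree is infinite if there is no such $d$.

**Definition 1.1** ($\epsilon$-FARfrom($M$)): *Let $\mathcal D_M$ be the set of distributions over $[n]\times[k]$ such that $p_z\in M$ for every row $z$. The NO-instances are the members of $\mathcal D_M$. The YES-instances are the distributions at total variation distance more than $\epsilon$ from $\mathcal D_M$.*

Here are some examples.

- Encode a pair $(P,Q)$ by $X(z,1)=P(z)/2$ and $X(z,2)=Q(z)/2$. Then FARNESS corresponds to $M=\{(\frac12,\frac12)\}$, which has degree 1.
- Let $[k]=[\ell_1]\times[\ell_2]$, with $\ell_1,\ell_2\ge2$, and let $M$ consist of the product distributions. Then $\mathcal D_M$ is the property of conditional independence. This model is defined by the $2\times2$ minors and is not convex, so it has degree 2. We call the resulting problem **$\epsilon$-CondDEP**.
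- For $k=2$, each row is a coin. A list of $d$ permitted biases in $(0,1)$ is a model of degree $d$. An interval of permitted biases has infinite degree.

### 1.2 Our results

A *$(t,m)$-proof system* is an interactive proof in which the verifier takes at most $t$ samples and the honest prover takes at most $m$. Our lower bounds place no limit on rounds or communication. Throughout, $n$ is sufficiently large.

**Theorem 1.2** (the trade-off for CondDEP): *For all $\ell_1,\ell_2\ge2$ there are $c,C,\epsilon_0>0$ such that the following holds for every $\epsilon\le\epsilon_0$ and $1\le t\le m\le n$.*

1. *If $t^2m^5\ge Cn^6/\epsilon^8$, then $\epsilon$-CondDEP has a $(t,m)$-proof system. The verifier sends $O(t\log n)$ bits, and the prover replies with $O(1)$ bits.*
2. *If $t^2m^5<cn^6/\epsilon^8$, then $\epsilon$-CondDEP has no $(t,m)$-proof system.*

For constant $\epsilon$, the optimal pairs are $t=\Theta(n^{0.5+5\beta})$ and $m=\Theta(n^{1-2\beta})$, for $\beta\in[0,1/14]$. The endpoint $t=m=\Theta(n^{6/7})$ is the complexity of testing conditional independence, found by Canonne, Diakonikolas, Kane and Stewart [1]. We turn to general models.

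**Theorem 1.3** (models of finite degree): *Let $M$ be a model of degree $d<\infty$, and let $\epsilon>0$ be a sufficiently small constant. There is a constant $C$ such that the following holds for $\epsilon$-FARfrom($M$) and all $1\le t\le m\le n$.*

1. *If $t^dm^{3d-1}\ge Cn^{4d-2}$, then there is a $(t,m)$-proof system, with communication as in Theorem 1.2.*
2. *Every $(t,m)$-proof system has $t=\Omega(n^{1-1/d})$.*
3. *Every $(t,m)$-proof system has $t^dm^{3d-1}=\Omega(n^{4d-2})$, provided that one of the following holds:*
   - *(a) $d\le2$ or $k=2$.*
   - *(b) Some line contains $d$ positive points of $M$ and a point of $\Delta\setminus M$.*
   - *(c) $M$ is the zero set in $\Delta$ of an irreducible homogeneous polynomial whose gradient is nonzero at some positive point of $M$.*

For small $\beta>0$, Part 1 allows $m=n^{1-\beta}$ and $t=O(n^{1-1/d+3\beta})$. We also show that deciding requires $\Omega(n^{1-1/(2d-1)})$ samples when $d\ge2$, and $\Omega(n^{2/3})$ samples when $d=1$. Learning requires $\Omega(n)$ samples, since the weights are arbitrary. So *every* model of finite degree has a doubly-sublinear proof system with polynomial savings for both parties. Some proviso in Part 3 is necessary (see Remark 4.4).

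For all other models, no such system exists.

**Theorem 1.4** (models of infinite degree): *Let $M$ be a model of infinite degree, and let $\epsilon>0$ be a sufficiently small constant. For every $a\in\mathbb N$ there is $c>0$ such that every $(t,m)$-proof system for $\epsilon$-FARfrom($M$) with $m\le cn$ has $t\ge cn^{1-1/a}$.*

*For $\epsilon=1/8000$ and any constant $\tau>0$, the same holds for proof systems for $\epsilon$-FARNESS whose soundness extends to all pairs at distance at most $\tau$.*

Thus, the polynomial savings of [6] do not survive any constant amount of tolerance. On the other hand, the degree stops mattering once the prover takes a large enough linear number of samples.

**Theorem 1.5** (linear-sample provers): *For every model $M$ and constant $\epsilon>0$, the problem $\epsilon$-FARfrom($M$) has an $(O(\sqrt n),O(n))$-proof system. If $M$ is convex, it has an $(O(1),O(n))$-proof system. If $M$ is not convex and $\epsilon$ is sufficiently small, then every verifier needs $\Omega(\sqrt n)$ samples, whatever the prover.*

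For example, for an interval of biases, the verifier's cost is $n^{1-o(1)}$ or more when $m=o(n)$, and is constant for a suitable $m=O(n)$.

**Credits and closest work.** Interactive proofs for distributions were introduced by Chiesa and Gur [3]. The simulation argument behind the last part of Theorem 1.5 is theirs. The $\sqrt n$ upper bound in that theorem is in the spirit of the proof systems for label-invariant properties in [8]. Canonne *et al.* [2] gave constant-sample verifiers for farness when the prover knows the input, and asked which other tasks have such verifiers. Theorem 1.5 answers this within our class.

For FARNESS itself, the optimal trade-off $tm^2=\Theta(n^2)$ already follows from the reduction in [6, Sec. 4.2] and the results of Gerber and Polyanskiy [5] on likelihood-free hypothesis testing. We do not claim that case as new. As far as we know, no doubly-sublinear proof system and no trade-off was known for conditional dependence, or for any other model of degree at least 2.

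Our main protocol has the guess-the-secret-bit form used in [6]. Weighted sums of unbiased estimators of polynomials are used in [1], and our weights play the role of flattening [4]. Our lower bound takes from [4, 1] the use of independent rows, with heavy rows as noise. It takes from [1] the use of finite differences along a line. The new step is the construction of a cheating prover by polynomial interpolation at the heavy rows.

**Organization.** Section 3 proves the upper bounds of Theorems 1.2 and 1.3. Section 4 proves their lower bounds and Theorem 1.4. Section 5 proves Theorem 1.5.

## 2 Preliminaries

We use the definitions of [6, Sec. 2]. The two parties sample the input independently. On a YES-instance, the honest prover makes the verifier accept with probability at least $2/3$. On a NO-instance, no strategy makes it accept with probability above $1/3$, even if the strategy depends on the input. Hidden constants may depend on $k$ and $M$, and also on $\epsilon$ when it is said to be constant.

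Let $\delta(p)=\min_{q\in M}\|p-q\|_1$ and $\delta(X)=\sum_zw_z\delta(p_z)$.

**Claim 2.1** (distance from $\mathcal D_M$): *The total variation distance of $X$ from $\mathcal D_M$ lies between $\delta(X)/4$ and $\delta(X)/2$.*

**Proof:** For the upper bound, replace each $p_z$ by a nearest point of $M$. For the lower bound, consider a member of $\mathcal D_M$ with weights $w'_z$ and conditional distributions $q_z\in M$, and sum over $z$ the inequality
$$w_z\|p_z-q_z\|_1\le\|w_zp_z-w'_zq_z\|_1+|w_z-w_z'|\le2\|w_zp_z-w'_zq_z\|_1.\qquad\blacksquare$$

**Blocks and coins.** A *sample of rate $t$* consists of $\mathrm{Poi}(t)$ draws from $X$. In such a sample the rows are independent, and row $z$ receives $\mathrm{Poi}(tw_z)$ independent symbols drawn from $p_z$. We cut the symbols of each row into consecutive *blocks* of length $d$, and discard the remainder.

On $\Delta$, every polynomial $f$ of degree at most $d$ agrees with a *form* (homogeneous polynomial) of degree $d$. Hence it can be written as $f(p)=\sum_{s\in[k]^d}\hat f(s)\,p(s_1)\cdots p(s_d)$. We call $f$ *bounded* if $\hat f$ takes values in $[-1,1]$, which can be arranged by scaling. The *$f$-coin* of a block $s$ is a random sign with mean $\hat f(s)$. Thus the $f$-coins of row $z$ are independent signs with mean $f(p_z)$.

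**Claim 2.2** (Poisson estimates): *Fix integers $d\ge1$ and $j\ge0$. If $T\sim\mathrm{Poi}(x)$ and $N=\lfloor T/d\rfloor$, then:*

1. $\Pr[T\ge d]=\Theta(\min(x^d,1))$.
2. $\mathbb E[N]=\Theta(\min(x^d,x))$ *and* $\mathrm{Var}[N]=O(\mathbb E[N])$.
3. $\mathbb E[(1+T)^{-j}]=\Theta(\min(1,x^{-j}))$.

**Proof:** For $x\le1$, each of $\Pr[T\ge d]$, $\mathbb E[N]$ and $\mathbb E[N^2]$ lies between $x^d/(e\cdot d!)$ and $\sum_{i\ge d}i^2x^i/i!=O(x^d)$.

For $x\ge1$, we have $\Pr[T\ge d]=\Omega(1)$. Since $N\ge T/2d$ whenever $T\ge d$, we get $x\ge\mathbb E[N]\ge x\Pr[T\ge d-1]/2d$. Also, $|N-T/d|\le1$ gives $\mathrm{Var}[N]=O(x)$.

In Part 3, the lower bound is Jensen's inequality. The upper bound follows from $(1+T)^{-j}\le j!/((T+1)\cdots(T+j))$, whose right side has mean at most $j!/x^j$. ∎

## 3 A proof system for every model of finite degree

If $f$ vanishes on $M$, then on a NO-instance all $f$-coins are fair, and no prover can predict them. On a YES-instance, the prover can use its own coins in a row to predict the verifier's coins in that row. The difficulty is that heavy rows produce most of the blocks, although they may carry no signal. The prover therefore scales them down.

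### 3.1 A weighted sum of coins

Let $0<t\le m$ be real numbers, and put $\theta=t/m$ and $u_z=mw_z$. Suppose that for each row $z$ we have the following three objects, all mutually independent.

- A number $N_z$, distributed as $\lfloor\mathrm{Poi}(\theta u_z)/d\rfloor$.
- A number $R_z\sim\mathrm{Poi}(u_z)$.
- An auxiliary random variable, together with a sequence $\xi_{z,1},\xi_{z,2},\ldots\in[-1,1]$ that, conditioned on this variable, is i.i.d. with mean $\Gamma_z$.

Define
$$\omega_z=\theta^{d-1}+(1+R_z)^{-(d-1)},\qquad \Phi=\sum_z\omega_z\sum_{j\le N_z}\xi_{z,j},\qquad W=\sum_z\omega_z^2N_z.\tag{1}$$

**Lemma 3.1** (moments of $\Phi$): *Suppose that $\mathrm{Var}[\Gamma_z]=O(1/u_z)$ for every $z$. Then $\mathbb E[\Phi]=\sum_zc_z\,\mathbb E[\Gamma_z]$, where $c_z=\Theta(\theta^d\min(u_z^d,u_z))$. Furthermore, both $\mathrm{Var}[\Phi]$ and $\mathbb E[W]$ are $O(\theta^dm)$.*

**Proof:** Fix a row, drop the subscript, and let $\alpha=\mathbb E[N]$. The formula for the mean holds with $c=\alpha\,\mathbb E[\omega]$. By Claim 2.2,
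$$c=\Theta\Big(\min\big((\theta u)^d,\theta u\big)\cdot\big(\theta^{d-1}+\min(1,u^{-(d-1)})\big)\Big).$$
This is $\Theta(\theta^du^d)$ for $u\le1$. It is $\Theta(\theta^du)$ both for $1\le u\le1/\theta$ and for $u\ge1/\theta$. Since $\omega\le2$, we also get $\alpha\,\mathbb E[\omega^2]=O(\theta^du)$. Summing over the rows, with $\sum_zu_z=m$, bounds $\mathbb E[W]$.

Let $Y=\sum_{j\le N}\xi_j$. Conditioning on $N$ and on the auxiliary variable, and using $\alpha\le u$, we get
$$\mathrm{Var}[Y]\le\alpha+\mathrm{Var}[N\Gamma]\le\alpha+\mathrm{Var}[N]+\alpha^2\mathrm{Var}[\Gamma]=O(\alpha).$$
Hence
$$\mathrm{Var}[\omega Y]=\mathbb E[\omega^2]\,\mathrm{Var}[Y]+\mathbb E[Y]^2\,\mathrm{Var}[\omega]\le O(\theta^du)+\alpha^2\mathrm{Var}[\omega].$$
If $d=1$, then $\omega$ is constant. If $d\ge2$, then
$$\alpha^2=O\big(\min((\theta u)^{2d},(\theta u)^2)\big)=O((\theta u)^d)\quad\text{and}\quad\mathrm{Var}[\omega]\le\mathbb E[(1+R)^{-(d-1)}]=O(u^{-(d-1)}).$$
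In both cases $\mathrm{Var}[\omega Y]=O(\theta^du)$, and we sum over the independent rows. ∎

To bound the mean from below, we use the following inequality. For $m\le n$, $j\ge1$ and any numbers $h_z\ge0$,
$$\sum_z\min(u_z^j,u_z)\,h_z^j\ \ge\ n\Big(\frac{\eta m}{2n}\Big)^j,\qquad\text{where }\eta=\sum_zw_zh_z.\tag{2}$$
Indeed, $\sum_zu_zh_z=\eta m$. If the rows with $u_z\le1$ contribute at least half of this sum, then Eq. (2) follows by convexity, since there are at most $n$ such rows. Otherwise, Jensen's inequality with weights $w_z$ gives $\sum_{z:u_z>1}u_zh_z^j\ge m(\eta/2)^j$, which suffices because $m\le n$.

### 3.2 The protocol

**Protocol 3.2** (with rates $t\le m$, for a bounded form $f$ of degree $d$ that vanishes on $M$):

1. *The verifier takes a sample of rate $t$, tosses the $f$-coin of each block, and picks a uniform secret $b\in\{\pm1\}$. For each block, it sends the name of the row and the coin multiplied by $b$.*
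2. *The honest prover takes two samples of rate $m$. It lets $R_z$ be the number of draws from row $z$ in the first sample, and defines $\omega_z$ by Eq. (1). It lets $v_z$ be the average $f$-coin of row $z$ in the second sample, with $v_z=0$ if the row has no block. It replies with the sign of $\sum\omega_zv_zs$, summed over all received pairs $(z,s)$.*
3. *The verifier accepts if the reply is $b$.*

On a NO-instance, conditioned on the number of blocks in each row, the coins are independent and fair. So the verifier's message is independent of $b$, and any prover succeeds with probability at most $1/2$.

**Lemma 3.3** (completeness of Protocol 3.2): *Let $\eta=\sum_zw_z|f(p_z)|^{1/d}$. If $\eta>0$ and $m\le n$, then the honest prover fails with probability $O\big(n^{4d-2}/(\eta^{4d}t^dm^{3d-1})\big)$.*

**Proof:** Let $\xi_{z,j}$ be $v_z$ times the verifier's $j$-th coin in row $z$, so that $\Gamma_z=v_zf(p_z)$. The prover's sum is $b\Phi$, so it succeeds whenever $\Phi>0$.

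Let $T\sim\mathrm{Poi}(u_z)$ be the number of draws from row $z$ in the prover's second sample. Then $\mathbb E[\Gamma_z]=\Pr[T\ge d]\cdot f(p_z)^2$, and
$$\mathrm{Var}[\Gamma_z]\le\mathbb E[(v_z-f(p_z))^2]\le\mathbb E\Big[\frac1{\max(1,\lfloor T/d\rfloor)}\Big]\le\mathbb E\Big[\frac{2d}{1+T}\Big]=O(1/u_z).$$
By Lemma 3.1, Claim 2.2 and Eq. (2) with $j=2d$,
$$\mathbb E[\Phi]=\Omega\Big(\theta^d\sum_z\min(u_z^{2d},u_z)f(p_z)^2\Big)=\Omega\big(\theta^dn(\eta m/n)^{2d}\big).$$
Since $\mathrm{Var}[\Phi]=O(\theta^dm)$, Chebyshev's inequality gives the lemma. ∎

**The full system.** Let $f_1,\ldots,f_r$ be bounded forms of degree $d$ that define $M$. For a large constant $L$, run $L$ independent copies of Protocol 3.2 for each $f_i$, all in parallel. The verifier accepts if, for some $i$, at least $0.7L$ of the copies for $f_i$ succeed.

On a NO-instance, the entire message is independent of all the secrets. So the verifier accepts with probability at most $re^{-0.08L}$. On the other hand, if the copies for some $f_i$ each succeed with probability at least $0.9$, then it accepts with probability at least $1-e^{-0.08L}$.

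To obey worst-case bounds $t$ and $m$, use the rates $t/(200rL)$ and $m/(200rL)$, and reject if either party would exceed its bound. By Markov's inequality, this costs less than $0.02$ in completeness. It remains to bound $\eta$ from below for some $f_i$.

**Proof of Part 1 of Theorem 1.3:** A YES-instance has $\delta(X)>2\epsilon$. Since $\delta(p)\le2$, the rows with $\delta(p_z)\ge\epsilon$ have total weight at least $\epsilon/2$. By compactness, $\max_i|f_i|$ has a positive minimum on $\{p\in\Delta:\delta(p)\ge\epsilon\}$. Hence $\eta=\Omega(1)$ for some $f_i$. ∎

**Proof of Part 1 of Theorem 1.2:** Let the forms be the $2\times2$ minors. If $\bar p$ is the product of the marginals of $p$, then
$$p(i,j)-\bar p(i,j)=\sum_{i',j'}\big(p(i,j)p(i',j')-p(i,j')p(i',j)\big).$$
So $\delta(p)=O(\max_i|f_i(p)|)=O(\max_i|f_i(p)|^{1/2})$. Hence $\eta=\Omega(\epsilon)$ for some $f_i$. ∎

## 4 Lower bounds via a prover that fabricates its sample

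The lower bounds of this section come from one lemma, applied to different instances of the following object.

**Definition 4.1** (decoy): *Let $a\ge1$ and $D\ge2$. An $(a,D)$-decoy for $M$ is a pair $(\nu_0,\nu_1)$ of finitely supported distributions on $\Delta$ such that:*

1. *$\nu_0$ is supported on $M$, and $\nu_1$ is not.*
2. *Every polynomial of degree less than $D$ has the same mean under $\nu_0$ and $\nu_1$.*
3. *Every polynomial of degree less than $a$ that vanishes on $M$ also vanishes on the support of $\nu_1$.*

*Its gap is $\gamma=\mathbb E_{y\sim\nu_1}[\delta(y)]>0$.*

Informally, a row is useful only if the two parties together see it $D$ times, and the verifier alone sees it $a$ times.

### 4.1 The main lemma

**Lemma 4.2** (decoys yield trade-offs): *Suppose that $M$ has an $(a,D)$-decoy with gap $\gamma$. Then there is $c\in(0,1)$, depending only on $M$, $a$, $D$ and the decoy, such that the following holds. Let $n\ge1/c$, $\epsilon\le\gamma/4000$, $1\le t\le m\le n$ and $\epsilon m\le cn$. If $\epsilon$-FARfrom($M$) has a $(t,m)$-proof system, then*
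$$t^a\,m^{2D-a-1}\ge c\cdot n^{2D-2}/\epsilon^{2D}.$$

The cheating prover will run the honest strategy on a fabricated sample. This sample has exactly the distribution of an honest sample from a random YES-instance. It is correlated with the real NO-instance so that, conditioned on it, each row has the right moments of every order below $a$.

**Proof:** Hidden constants here depend only on $M$, $a$, $D$ and the decoy. We may assume that $m$ exceeds any given constant, because raising $m$ to that constant affects only $c$. Put
$$\theta=\frac tm,\qquad\pi=\frac m{2n},\qquad\lambda=\frac{4000\,\epsilon}{\gamma}\cdot\frac mn.$$
Then $\lambda\le2\pi\le1$, and we can make $\lambda$ as small as we wish by the choice of $c$.

For $x\in\mathbb R_{\ge0}^k$ and $S\in\mathbb Z_{\ge0}^k$, write $|x|=\sum_ix_i$ and $\mathrm{Po}_x(S)=e^{-|x|}x^S/S!$, in multi-index notation. We describe a row by a triple $(x,S,T)$. Here $x$ is the row's vector of unnormalized probabilities, $S$ counts the prover's symbols, and $T$ counts the verifier's symbols.

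*Step 1: The heavy rows.* Let $\mathcal P$ be the space of polynomials on $\mathbb R^k$ of degree less than $a$. Let $K$ be the set of vectors $sp$, where $s\in[100,200]$ and $p$ is a positive point of $M$. Choose a finite set $H\subset K$ such that the evaluations at the points of $H$, viewed as functionals on $\mathcal P$, form a basis for the span of the evaluations at $K$. For each $h\in H$, choose $L_h\in\mathcal P$ that equals 1 at $h$ and 0 on the rest of $H$.

For $g\in\mathcal P$, the polynomial $g-\sum_hg(h)L_h$ vanishes on $H$, and hence on $K$. By varying $s$, we see that each of its homogeneous components vanishes on the positive points of $M$, and hence on $M$. By Condition 3, these components also vanish on the support of $\nu_1$. Therefore
$$g(\lambda y)=\sum_{h\in H}g(h)L_h(\lambda y)\qquad\text{for all }g\in\mathcal P\text{ and }y\in\mathrm{supp}(\nu_0)\cup\mathrm{supp}(\nu_1).\tag{3}$$
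Let $\beta\in(0,1]$ be a lower bound on all coordinates of all points of $H$.

*Step 2: Two laws for a row.* For $i\in\{0,1\}$, let $\mu_i$ be the following law of $x$. With probability $\pi$ the row is *heavy*, and $x$ is uniform in $H$. Otherwise the row is *light*, and $x=\lambda y$ with $y\sim\nu_i$. For a function $g$, define
$$\sigma_S[g]=(1-\pi)\sum_y\big(\nu_1(y)-\nu_0(y)\big)\,\mathrm{Po}_{\lambda y}(S)\,g(\lambda y).$$
The YES-law and the NO-law of $(x,S)$ are
$$\Pi_1(x,S)=\mu_1(x)\mathrm{Po}_x(S),\qquad \Pi_0(x,S)=\mu_0(x)\mathrm{Po}_x(S)+\begin{cases}\sigma_S[L_x]&\text{if }x\in H,\\0&\text{otherwise.}\end{cases}$$
Under both laws, given $(x,S)$, the vector $T$ has law $\mathrm{Po}_{\theta x}$.

We check that $\Pi_0$ is a probability distribution. Define
$$E_S[g]=\sum_x\big(\Pi_1(x,S)-\Pi_0(x,S)\big)g(x)=\sigma_S[g]-\sum_{h\in H}g(h)\,\sigma_S[L_h].$$
By Eq. (3),
$$E_S[g]=0\qquad\text{for every }S\text{ and every }g\in\mathcal P.\tag{4}$$
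Taking $g=1$ shows that $S$ has the same marginal under both laws. In particular, $\Pi_0$ has total mass 1.

For nonnegativity, let $\Lambda_S=\lambda^{\max(D,|S|)}/S!$, and let $g$ be a form of degree $j$ with $|g|\le1$ on $\Delta$. For $y\in\Delta$ we have
$$\mathrm{Po}_{\lambda y}(S)\,g(\lambda y)=e^{-\lambda}\lambda^{|S|+j}\,y^Sg(y)/S!.$$
If $|S|+j<D$, then Condition 2 gives $\sigma_S[g]=0$. Otherwise $|S|+j\ge\max(D,|S|)$. So in both cases
$$|\sigma_S[g]|\le2\Lambda_S.\tag{5}$$
Applying this to the monomials of $L_h$ gives $|\sigma_S[L_h]|=O(\Lambda_S)$. On the other hand, $\mu_0(h)\mathrm{Po}_h(S)=\Omega(\pi\beta^{|S|}/S!)$. For $\lambda\le\beta$, the ratio of the first quantity to the second is
$$O\big((\lambda/\beta)^{\max(D,|S|)}/\pi\big)=O(\lambda^2/\pi)=O(\lambda),$$
uniformly in $S$. Hence $\Pi_0\ge0$ when $c$ is small enough.

*Step 3: The two laws of $(S,T)$ are close.* We have $\Pi_1(S,T)-\Pi_0(S,T)=E_S[x\mapsto\mathrm{Po}_{\theta x}(T)]$, and
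$$\mathrm{Po}_{\theta x}(T)=\frac1{T!}\sum_{i\ge0}\frac{(-1)^i\,\theta^{|T|+i}}{i!}\;x^T|x|^i.$$
The form $x^T|x|^i$ has degree $j=|T|+i$. It is at most 1 on $\Delta$ and at most $200^j$ on $H$. By Eq. (4), $E_S$ maps it to zero if $j<a$. By Eq. (5), $E_S$ always maps it to a number of magnitude $O(200^j\Lambda_S)$. Since $\theta\le1$, it follows that
$$|\Pi_1(S,T)-\Pi_0(S,T)|=O\Big(\frac{\theta^{\max(a,|T|)}\,200^{|T|}\,\lambda^D}{S!\,T!}\Big).$$
The heavy rows alone give $\Pi_1(S,T)=\Omega\big(\pi\,\beta^{|S|+|T|}\theta^{|T|}/(S!\,T!)\big)$. Using $2\max(a,|T|)-|T|\ge a$, we obtain
$$\chi^2\stackrel{\rm def}=\sum_{S,T}\frac{(\Pi_1(S,T)-\Pi_0(S,T))^2}{\Pi_1(S,T)}
=O\Big(\frac{\theta^a\lambda^{2D}}\pi\Big)\sum_{S,T}\frac{200^{2|T|}}{\beta^{|S|+|T|}\,S!\,T!}
=O\Big(\frac{\theta^a\lambda^{2D}}\pi\Big).\tag{6}$$

*Step 4: A proof system distinguishes the two laws.* Draw $n$ independent rows $(x_z,S_z,T_z)$ from $\Pi_i$. Let $U=\sum_z|x_z|$, and let $X$ be the distribution whose $z$-th row is $x_z/U$.

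Consider the following test, which reads only $(S_z,T_z)_{z\in[n]}$. It lists the elements counted by the $S_z$'s in random order, and does the same for the $T_z$'s. It rejects if the first list is shorter than $m$ or the second is shorter than $t$. Otherwise it runs the proof system, with the honest prover reading the first list and the verifier reading the second.

Under $\Pi_0$, we always have $X\in\mathcal D_M$. Condition on $(x_z,S_z)_{z\in[n]}$, on the first list, and on the length of the second list. Then the prover is a fixed strategy, and the second list consists of independent draws from $X$. By soundness, the test accepts with probability at most $1/3$.

Under $\Pi_1$, Chebyshev's inequality shows that the following two events hold together with probability at least $0.98$.

- The number of heavy rows lies in $[m/4,m]$.
- The light rows $x_z=\lambda y_z$ satisfy $\sum\delta(y_z)\ge\gamma n/4$.

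In this case $25m\le U\le201m$, and $\delta(X)\ge\lambda\gamma n/(804m)>4\epsilon$. So $X$ is a YES-instance, by Claim 2.1. Given such $x_z$'s, the two lists are independent samples from $X$, of rates $U\ge25m$ and $\theta U\ge25t$. Both are long enough with probability at least $0.9$. Hence the test accepts with probability at least $0.98\cdot0.9\cdot\frac23>\frac13+\frac14$.

The two laws of $(S_z,T_z)_{z\in[n]}$ are therefore at distance at least $1/4$. Their KL-divergence is at most $n\chi^2$, so Pinsker's inequality gives $n\chi^2\ge1/8$. By Eq. (6), $n\theta^a\lambda^{2D}/\pi=\Omega(1)$. Substituting the values of $\theta$, $\lambda$ and $\pi$ gives the lemma. ∎

### 4.2 Decoys that match the protocol

We shall use the following observation.

(∗) *Let $\nu$ be a finitely supported nonnegative measure on $\Delta$ that is not supported on $M$. Suppose that every polynomial of degree less than $D$ that vanishes on $M$ has integral zero under $\nu$. Then some pair $(\nu_0,\nu_1)$ satisfies Conditions 1 and 2 of Definition 4.1, with $\mathrm{supp}(\nu_1)\subseteq M\cup\mathrm{supp}(\nu)$.*

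Indeed, by linear algebra, $\nu$ agrees on polynomials of degree less than $D$ with $\nu^+-\nu^-$, for some finitely supported nonnegative measures $\nu^+,\nu^-$ on $M$. The measures $\nu^+$ and $\nu+\nu^-$ have equal mass. Normalizing them gives $\nu_0$ and $\nu_1$.

**Claim 4.3** (matching decoys): *Under each of the provisos in Part 3 of Theorem 1.3, the model has a $(d,2d)$-decoy.*

**Proof:** *Proviso (b).* Parametrize the line affinely, and let the $d$ positive points have parameters $s_1<\cdots<s_d$. Some defining polynomial of degree at most $d$ is not identically zero on the line, so the line has no other point of $M$. Choose points of $\Delta$ on the line whose parameters satisfy $r_0<s_1<r_1<\cdots<s_d<r_d$.

The divided difference on these $2d+1$ nodes annihilates all polynomials of degree less than $2d$. Its coefficients are positive at the $r_i$'s and negative at the $s_i$'s. Let $\nu_1$ and $\nu_0$ be its normalized positive and negative parts. Condition 3 holds because a polynomial of degree less than $d$ with $d$ zeros on a line vanishes on that line.

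*Proviso (a).* We show that (b) holds. If $k=2$, then $\Delta$ is a segment and $M$ consists of exactly $d$ positive points. If $d=1$, join a positive point of $M$ to any point of $\Delta\setminus M$.

Now let $d=2$, and suppose that (b) fails. Then every line through two positive points of $M$ meets $\Delta$ only inside $M$. So the set $M^+$ of positive points of $M$ is convex. Let $A$ be its affine hull, and let $q$ be a point in its relative interior. Every other point of $A$ lies on a line through $q$ and a second point of $M^+$. Hence $M=A\cap\Delta$, which has degree 1, a contradiction.

*Proviso (c).* Let $F$ be the irreducible form. Near the given positive point, the zeros of $F$ form a smooth hypersurface $\Sigma$ in the positive orthant of $\mathbb R^k$, across which $F$ changes sign. Any polynomial that vanishes on $\Sigma$ is divisible by $F$, because the common zeros of two coprime polynomials have dimension at most $k-2$. In particular, $F$ divides every form that vanishes on $M$. So $\deg F=d$, and Condition 3 with $a=d$ holds for every $\nu_1$.

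Let $G$ be a form of degree $d-1$ such that $FG\ge0$ on $\Delta$, and hence on the positive orthant. Then $G$ vanishes on $\Sigma$, and so $G=0$. Thus the functionals $\phi_y:G\mapsto F(y)G(y)$, for $y\in\Delta$, lie in no closed half-space through the origin. The convex cone that they generate is therefore the whole dual space.

Fix $y_0\in\Delta\setminus M$, and write $-\phi_{y_0}$ as a nonnegative combination of the $\phi_y$'s. This gives a finitely supported nonnegative measure $\nu$, with $\nu(y_0)>0$, under which every product $FG$ has integral zero. Every polynomial of degree less than $2d$ that vanishes on $M$ agrees on $\Delta$ with such a product. So (∗) applies with $D=2d$. ∎

For $a=d$ and $D=2d$, and for $\epsilon\le\min(c,\gamma/4000)$, Lemma 4.2 gives
$$t^dm^{3d-1}\ge c\cdot n^{4d-2}/\epsilon^{4d}\qquad\text{whenever }1\le t\le m\le n.$$
This proves Part 3 of Theorem 1.3, and its case $d=2$ proves Part 2 of Theorem 1.2.

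**Remark 4.4** (some proviso is needed): Let $k=4$, and choose affine coordinates $(y_1,y_2,y_3)$ in which $\{0,1\}^3$ lies in the interior of $\Delta$. Let $M=\{0,1\}^3\setminus\{(1,1,1)\}$. This model is defined by the polynomials $y_i(1-y_i)$ and $y_1y_2y_3$. Every quadratic that vanishes on it also vanishes at $(1,1,1)$, so its degree is 3. Following Robinson (see [10]), consider
$$f=B\sum_iy_i^2(1-y_i)^2+y_1y_2y_3(y_1+y_2+y_3-2).$$
The last term vanishes to second order on $M$ and is positive at $(1,1,1)$. So, for large $B$, the quartic $f$ is zero on $M$ and positive on $\Delta\setminus M$.

Scale $f$ to be bounded, and apply Lemma 3.1 to its coins, with blocks of length 4 and $t=m$. The mean of $\Phi$ is zero on NO-instances, and by Eq. (2) it is $\Omega(m^4/n^3)$ on YES-instances. Its variance is $O(m)$. Hence $O(n^{6/7})$ samples suffice with no prover, whereas the bound of Part 3 would require $\Omega(n^{10/11})$.

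### 4.3 Decoys for arbitrary models

**Proof of Part 2 of Theorem 1.3:** The case $d=1$ is trivial. For $d\ge2$, the definition of degree gives a point $y\in\Delta\setminus M$ that is a zero of every polynomial of degree less than $d$ that vanishes on $M$. Applying (∗) to the point mass at $y$ gives a $(d,d)$-decoy. We may raise $m$ to $n$, and then Lemma 4.2 gives $t^d=\Omega(n^{d-1})$. ∎

A decision procedure with $t$ samples is a $(t,t)$-proof system. So the same decoy shows that deciding requires $\Omega(n^{1-1/(2d-1)})$ samples when $d\ge2$. For $d=1$, Part 3 gives $\Omega(n^{2/3})$. These are the bounds quoted after Theorem 1.3.

**Proof of Theorem 1.4:** The ideal of polynomials that vanish on $M$ is finitely generated. Since $M$ has infinite degree, this ideal has a common zero $y\in\Delta\setminus M$. Apply (∗) with $D=2$ to the point mass at $y$. The resulting pair is an $(a,2)$-decoy for *every* $a$, so its gap $\gamma$ does not depend on $a$. Let $\epsilon\le\gamma/4000$.

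Given $a$, take $c$ from Lemma 4.2, and raise $m$ to $\lfloor cn\rfloor$. Either $t>m$, or the lemma gives $t^am^{3-a}=\Omega(n^2)$. In both cases $t=\Omega(n^{1-1/a})$, which proves the first part.

For the second part, we may assume that $\tau\le\epsilon=1/8000$. Let $M=\{(s,1-s):|s-\frac12|\le\tau/4\}$. Let $\nu_0$ be the point mass at $(\frac12,\frac12)$, and let $\nu_1$ be uniform on the two endpoints of $\Delta$. This is an $(a,2)$-decoy for every $a$, with gap at least $1/2$. So the bound just proved applies to $\epsilon$-FARfrom($M$).

We reduce this problem to tolerant FARNESS. Write $X(z,1)=sP(z)$ and $X(z,2)=(1-s)Q(z)$, where $P$ and $Q$ are distributions.

- On a NO-instance, $|s-\frac12|\le\tau/4\le\epsilon/4$ and $\|sP-(1-s)Q\|_1\le\tau/2$. So $P$ and $Q$ are at distance at most $\tau$.
- The distance of $X$ from $\mathcal D_M$ is at most $|s-\frac12|$ plus half the distance between $P$ and $Q$. So on a YES-instance, either $|s-\frac12|>\epsilon/2$ or $P$ is $\epsilon$-far from $Q$.

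The verifier estimates $s$ from $O(1)$ samples, and accepts if the estimate differs from $\frac12$ by more than $3\epsilon/8$. Otherwise, the parties run the tolerant system on $(P,Q)$, using rejection sampling and a constant number of sequential repetitions. The sample complexities grow by a constant factor. ∎

## 5 A proof system with a linear-sample prover

We now prove Theorem 1.5. With enough samples, the prover can estimate most rows. It can then name, for each row, an *inequality* that holds on $M$ and that the row appears to violate. Inequalities of degree 2 suffice for every closed set.

In this section the block length is $d=1$ if $M$ is convex, and $d=2$ otherwise. Let $\rho(q)$ be the Euclidean distance from $q\in\Delta$ to $M$, attained at $q^*\in M$. Define
$$g_q(p)=\begin{cases}\frac14\langle p-q^*,\,q-q^*\rangle&\text{if }d=1,\\[2pt]\frac14\big(\rho(q)^2-\|p-q\|_2^2\big)&\text{if }d=2.\end{cases}$$
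In both cases $g_q$ is a bounded polynomial of degree at most $d$, and $g_q\le0$ on $M$. Since $g_q(q)=\rho(q)^2/4$, and both $g_q$ and $\rho^2$ are $O(1)$-Lipschitz on $\Delta$,
$$|g_q(p)-\rho(p)^2/4|=O(\|p-q\|_2).\tag{7}$$

**Protocol 5.1** (with parameters $t\le n$ and $B\ge1$):

1. *The honest prover takes a sample of rate $n$ and a sample of rate $Bn$. For each row $z$, it sends the row's count $R_z$ in the first sample, and the row's empirical distribution $q_z$ in the second sample (a fixed point of $\Delta$ if the row is empty).*
2. *The verifier checks that each $R_z$ is a nonnegative integer and that each $q_z$ is in $\Delta$. It takes a sample of rate $t$, and lets $\xi_{z,j}$ be the $g_{q_z}$-coin of the $j$-th block of row $z$.*
3. *The verifier computes $\Phi$ and $W$ by Eq. (1), with $\theta=t/n$, and accepts if $\Phi>2\sqrt W$.*

**Soundness.** On a NO-instance, condition on the prover's message and on the numbers of blocks. Then $\Phi$ has mean at most 0 and variance at most $W$. So the verifier accepts with probability at most $1/4$.

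**Completeness.** We use Lemma 3.1 with $m=n$ and $\Gamma_z=g_{q_z}(p_z)$. Given $T$ draws from row $z$, we have $\mathbb E\|q_z-p_z\|_2^2\le2/(1+T)$. By Claim 2.2 and Eq. (7),
$$\mathbb E\big[(\Gamma_z-\rho(p_z)^2/4)^2\big]=O(1/(Bu_z)).$$
So the lemma applies, and
$$\mathbb E[\Phi]\ \ge\ \Omega(\theta^d)\sum_z\min(u_z^2,u_z)\rho(p_z)^2\ -\ O(\theta^d)\sum_z\sqrt{u_z/B}.$$
On a YES-instance, $\sum_zw_z\rho(p_z)\ge2\epsilon/\sqrt k$. By Eq. (2), the first sum is at least $\epsilon^2n/k$. By Cauchy–Schwarz, the second sum is at most $n/\sqrt B$. So a suitable $B=O(\epsilon^{-4})$ gives $\mathbb E[\Phi]=\Omega(\epsilon^2\theta^dn)$.

Both $\mathrm{Var}[\Phi]$ and $\mathbb E[W]$ are $O(\theta^dn)$. Hence the verifier accepts with probability at least $0.9$ once $\theta^dn$ is a large enough multiple of $\epsilon^{-4}$. For constant $\epsilon$, this means that $t=O(n^{1-1/d})$ suffices. Truncating the samples as in Section 3.2 gives the two upper bounds of Theorem 1.5.

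**The lower bound.** If $M$ is not convex, let $\nu$ be a distribution on two points of $M$ whose mean $y$ lies outside $M$. Let $X$ have uniform weights and $p_z=y$ for all $z$. This is a YES-instance when $\epsilon<\delta(y)/4$. Let $X'$ have uniform weights and independent rows $p_z\sim\nu$. This is always a NO-instance.

On $X'$, let the prover use the strategy that works for $X$. Conditioned on the verifier's $t$ draws falling in distinct rows, its sample has the same distribution in both cases. Some row repeats with probability at most $t^2/2n$. Hence $t^2/2n\ge1/3$, which completes the proof of Theorem 1.5. ∎
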